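\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SG}{\textsf{Sampling-Greedy}}

\title{Non-monotone Two-Stage Submodular Maximization:\\
A Short Analysis of Sampling-Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage submodular maximization asks for a small set of items that contains a good
solution for each of many submodular functions. Tang proved that his algorithm \SG{}
is a $1/(2e)$-approximation even when the functions are not monotone. We give a short,
self-contained proof of this theorem. It follows a single potential, the lowest value
to which the selected items can bring the optimal solutions when added to them. The
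proof gives the ratio $(1-1/e)/3>1/(2e)$ and shows that the trimming phase of the
algorithm can be omitted. A further calculation raises the ratio to $1/4$.
\end{abstract}

\section{Introduction}
A summary of a large data set often has to serve many users, each of whom values sets
of items by a different submodular function. In the two-stage model of
\citet{balkanski2016}, one first keeps $l$ items, and each user then takes the best set
of at most $k$ of them. When redundancy is penalized, the functions need not be
monotone. \citet{tang2023} designed \SG{} for this case and proved that its
approximation ratio is at least $1/(2e)$.

We give a simpler proof of that theorem, for the same algorithm and under the same
hypotheses. The original proof has four parts: a lemma that trimming leaves no item of
negative marginal value; an exchange map between optimal and current solutions,
analyzed in three cases; a bound on inclusion probabilities, combined with the sampling
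lemma of \citet[Lemma 2.2]{buchbinder2014}; and an induction that solves a recurrence.
Our proof uses none of them. The first two disappear because one cheap item of the
current solution can serve as the swap partner of every new item. The third is replaced
by a potential $G$ that is itself submodular, so that the elementary inequality which
bounds the gain of a round also bounds its damage. In place of the fourth, we add up
the rounds.

\subsection{Related Work}
For monotone functions, \citet{stan2017} obtained the ratio $(1-1/e^2)/2$ by a greedy
algorithm with replacements. Streaming and distributed versions of the monotone problem
were studied by \citet{mitrovic2018}, and an online version by \citet{nikolaou2025}.
\SG{} joins the replacement rule of \citet{stan2017} to the random greedy selection of
\citet{buchbinder2014}.

The closest work is \citet{tang2023}, which contains the only earlier proof of the
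theorem that we know. We keep its plan, inherited from \citet{stan2017}, of comparing
each round with the items of an optimal solution, and our inequality (\ref{eq:round})
appears there with a longer derivation. Three other ideas are borrowed, and we prove
each where it is used. Lemma~\ref{lem:swap} is essentially Lemma 4.1 of
\citet{buchbinder2015}, from online maximization with preemption. The fact that
minimizing over subsets preserves submodularity is classical; it is a special case of
convolution \citep{lovasz1983,narayanan1995}. The one-round estimate (\ref{eq:decay})
is the argument of \citet[Lemma 1]{tang2021}, where the solution only grows. Our
contribution is the choice of $G$, which makes that argument work for solutions that
also lose items, and the short proof that results.

\section{Problem Formulation}
Let $\Omega$ be a set of $n$ items, and write $A+x$ and $A-x$ for $A\cup\{x\}$ and
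$A\setminus\{x\}$. A function $g:2^\Omega\to\mathbb{R}$ is submodular if
$g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$ for all $A,B\subseteq\Omega$. Equivalently,
$g(A+x)-g(A)\ge g(B+x)-g(B)$ whenever $A\subseteq B$ and $x\notin B$. For any $A$ and
$B$, adding the items of $B\setminus A$ to $A$ one at a time gives the standard
inequality
\begin{equation}\label{eq:sub}
\sum_{x\in B}\bigl(g(A+x)-g(A)\bigr)\ \ge\ g(A\cup B)-g(A).
\end{equation}

We are given submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb{R}_{\ge0}$ and
integers $k\ge1$ and $1\le l\le n$. Neither monotonicity nor $f_i(\emptyset)=0$ is
assumed. The task is to maximize
\[
F(S)=\sum_{i=1}^m\ \max_{A\subseteq S,\ |A|\le k} f_i(A)
\]
over sets $S\subseteq\Omega$ with $|S|\le l$. Fix an optimal set $O$ and sets
$O_i\subseteq O$ with $|O_i|\le k$ and $F(O)=\sum_i f_i(O_i)$. Put
$\Delta_i(x,A)=f_i(A+x)-f_i(A)$.

\section{Algorithm Design and Analysis}
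We recall the algorithm of \citet{tang2023}. Let $|A|\le k$. For $x\notin A$, an
\emph{insertion} of $x$ into $A$ is any set $A+x-y$ with $y\in A$, or the set $A+x$ if
$|A|<k$. Let $\nabla_i(x,A)$ be the maximum of $0$ and the gains $f_i(A')-f_i(A)$ of
all such insertions $A'$. For $x\in A$, let $\nabla_i(x,A)=0$. Ties in
Algorithm~\ref{alg:sg} may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{\SG{} \citep{tang2023}}
\label{alg:sg}
\begin{algorithmic}[1]
\STATE start with $S=T_1=\dots=T_m=\emptyset$
\FOR{each of $l$ rounds}
\STATE let $M$ consist of $l$ items $x\in\Omega$ with the largest scores
       $\sum_i\nabla_i(x,T_i)$
\STATE draw $x^*$ uniformly from $M$ and set $S\leftarrow S+x^*$
\FOR{each $i$ with $\nabla_i(x^*,T_i)>0$}
\STATE replace $T_i$ by an insertion of $x^*$ into $T_i$ that maximizes $f_i$
\STATE (trimming) scan $T_i$ once, deleting each item whose deletion increases
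       $f_i(T_i)$
\ENDFOR
\ENDFOR
\RETURN $S,T_1,\dots,T_m$
\end{algorithmic}
\end{algorithm}

At all times $|S|\le l$, $T_i\subseteq S$ and $|T_i|\le k$, and each round increases
$f_i(T_i)$ by at least $\nabla_i(x^*,T_i)\ge0$. We use nothing else about the updates,
so all our results hold with or without trimming. The first lemma says that making room
for an item costs at most a $1/k$ fraction of the current value.

\begin{lemma}\label{lem:swap}
If $|A|\le k$, then $\nabla_i(x,A)\ge\Delta_i(x,A)-f_i(A)/k$ for all $i$ and all
$x\in\Omega$.
\end{lemma}
\begin{proof}
If $x\in A$ or $|A|<k$, then $\nabla_i(x,A)\ge\Delta_i(x,A)$ by definition. Otherwise,
build $A$ from $\emptyset$ one item at a time. The $k$ increments of $f_i$ sum to at
most $f_i(A)$, so some item $y$ has increment at most $f_i(A)/k$. The items preceding
$y$ lie in $A+x-y$, so submodularity gives $f_i(A+x-y)\ge f_i(A+x)-f_i(A)/k$. Subtract
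$f_i(A)$ from both sides.
\end{proof}

\subsection{Performance analysis}
The following statement contains Theorem 1 of \citet{tang2023}.

\begin{theorem}\label{thm:main}
The set $S$ returned by \SG{} has at most $l$ items and satisfies
\[
\E[F(S)]\ \ge\ \frac{1-1/e}{3}\,F(O)\ \ge\ \frac{1}{2e}\,F(O).
\]
\end{theorem}

The obstacle is that $f_i(O_i\cup T_i)$ may be smaller than $f_i(O_i)$. Rather than
follow $T_i$ as it gains and loses items, we replace it by the worst subset of $S$. For
$A\subseteq\Omega$, define
\[
G(A)=\sum_{i=1}^m\ \min_{B\subseteq A} f_i(O_i\cup B).
\]
Then $G\ge0$ and $G(\emptyset)=F(O)$. Let $S_t$ be the set $S$ after $t$ rounds. We
read $0^0$ as $1$.

\begin{lemma}\label{lem:decay}
For $0\le t\le l$, we have $\E[G(S_t)]\ge(1-1/l)^t\,F(O)$.
\end{lemma}
\begin{proof}
The function $G$ is submodular. Indeed, if $B$ and $B'$ attain the $i$th minimum for
$A$ and $A'$, then
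\[
f_i(O_i\cup B)+f_i(O_i\cup B')\ \ge\
f_i\bigl(O_i\cup(B\cup B')\bigr)+f_i\bigl(O_i\cup(B\cap B')\bigr),
\]
and the two terms on the right are at least the $i$th minima for $A\cup A'$ and
$A\cap A'$. Now condition on everything before the draw of $x^*$ in round $t+1$. By
(\ref{eq:sub}) and $G\ge0$, the expected change of $G$ in this round is
\begin{equation}\label{eq:decay}
\frac1l\sum_{x\in M}\bigl(G(S_t+x)-G(S_t)\bigr)\ \ge\
\frac{G(S_t\cup M)-G(S_t)}{l}\ \ge\ -\frac{G(S_t)}{l}.
\end{equation}
Hence $\E[G(S_{t+1})]\ge(1-1/l)\,\E[G(S_t)]$, and $G(S_0)=F(O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_t$ be the expectation of $\sum_i f_i(T_i)$ after $t$ rounds, so that
$0\le X_0\le\dots\le X_l\le\E[F(S_l)]$. Just before the draw in round $t+1$,
\begin{align*}
\sum_{x\in M}\sum_i\nabla_i(x,T_i)
&\ge\sum_i\sum_{x\in O_i}\nabla_i(x,T_i)
 &&\text{(choice of $M$, $|O|\le l$, $\nabla_i\ge0$)}\\
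&\ge\sum_i\Bigl(\sum_{x\in O_i}\Delta_i(x,T_i)\Bigr)-\sum_i f_i(T_i)
 &&\text{(Lemma~\ref{lem:swap}, $|O_i|\le k$)}\\
&\ge\sum_i f_i(O_i\cup T_i)-2\sum_i f_i(T_i)
 &&\text{(by (\ref{eq:sub}))}\\
&\ge G(S_t)-2\sum_i f_i(T_i)
 &&\text{($T_i\subseteq S_t$).}
\end{align*}
Since $x^*$ is uniform on $M$, the left side has expectation at most
$l(X_{t+1}-X_t)$. By Lemma~\ref{lem:decay},
\begin{equation}\label{eq:round}
X_{t+1}-X_t+\frac2l\,X_t\ \ge\ \frac1l\,\E[G(S_t)]\ \ge\
\frac1l\Bigl(1-\frac1l\Bigr)^t F(O).
\end{equation}
Summing over $t=0,\dots,l-1$ and using $0\le X_t\le X_l$, we get
\[
3X_l\ \ge\ \bigl(1-(1-1/l)^l\bigr)F(O)\ \ge\ (1-1/e)\,F(O).
\]
Finally, $(1-1/e)/3>1/(2e)$ because $e>5/2$.
\end{proof}

\subsection{Enhanced results}
This subsection is not needed for Theorem~\ref{thm:main}. Solving (\ref{eq:round})
instead of summing it gives a better constant. It also gives the monotone ratio of
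\citet{stan2017}, which \citet{tang2023} established for \SG{}.

\begin{theorem}
\SG{} satisfies $\E[F(S)]\ge F(O)/4$. If every $f_i$ is monotone non-decreasing, then
$\E[F(S)]\ge\frac12(1-1/e^2)\,F(O)$.
\end{theorem}
\begin{proof}
We may assume $F(O)>0$ and scale so that $F(O)=1$. If $l=1$, then (\ref{eq:round})
gives $2X_1\ge X_1+X_0\ge1$, which proves both claims. Let $l\ge2$, and put $a=1-1/l$
and $b=1-2/l$. Then $0\le b\le a^2$ and $2a=1+b$.

Inequality (\ref{eq:round}) rearranges to $a^{t+1}-X_{t+1}\le b\,(a^t-X_t)$, so
$X_t\ge a^t-b^t$ for $0\le t\le l$. As $a^l<1/2$, there is a $t<l$ for which $h=a^t$
satisfies $h\ge1/2\ge ah$. Then $b^t\le h^2$ and $bh\le1/2$, and therefore
\[
X_l\ \ge\ X_{t+1}\ \ge\ ah-bh^2\ =\
\frac14+\Bigl(h-\frac12\Bigr)\Bigl(\frac12-bh\Bigr)\ \ge\ \frac14.
\]

If every $f_i$ is monotone, then $G$ is identically $1$. The first inequality of
(\ref{eq:round}) becomes $\frac12-X_{t+1}\le b\,(\frac12-X_t)$, so
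$X_l\ge\frac12(1-b^l)\ge\frac12(1-1/e^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Balkanski et~al.(2016)]{balkanski2016}
Balkanski, E., B. Mirzasoleiman, A. Krause, Y. Singer. 2016. Learning sparse
combinatorial representations via two-stage submodular maximization.
\emph{International Conference on Machine Learning}, 2207--2216.

\bibitem[Buchbinder et~al.(2014)]{buchbinder2014}
Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with
cardinality constraints. \emph{ACM-SIAM Symposium on Discrete Algorithms}, 1433--1452.

\bibitem[Buchbinder et~al.(2015)]{buchbinder2015}
Buchbinder, N., M. Feldman, R. Schwartz. 2015. Online submodular maximization with
preemption. \emph{ACM-SIAM Symposium on Discrete Algorithms}. Numbering as in
arXiv:1501.05801.

\bibitem[Lov\'asz(1983)]{lovasz1983}
Lov\'asz, L. 1983. Submodular functions and convexity. \emph{Mathematical Programming:
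The State of the Art}. Springer, 235--257.

\bibitem[Mitrovic et~al.(2018)]{mitrovic2018}
Mitrovic, M., E. Kazemi, M. Zadimoghaddam, A. Karbasi. 2018. Data summarization at
scale: A two-stage submodular approach. \emph{International Conference on Machine
Learning}, 3596--3605.

\bibitem[Narayanan(1995)]{narayanan1995}
Narayanan, H. 1995. Convolution and Dilworth truncation of submodular functions.
\emph{Journal of the Indian Institute of Science} \textbf{75} 25--47.

\bibitem[Nikolaou et~al.(2025)]{nikolaou2025}
Nikolaou, I., M. Stouras, S. Ioannidis, E. Terzi. 2025. Online two-stage submodular
maximization. arXiv:2510.19480.

\bibitem[Stan et~al.(2017)]{stan2017}
Stan, S., M. Zadimoghaddam, A. Krause, A. Karbasi. 2017. Probabilistic submodular
maximization in sub-linear time. \emph{International Conference on Machine Learning},
3241--3250.

\bibitem[Tang(2021)]{tang2021}
Tang, S. 2021. Beyond pointwise submodularity: Non-monotone adaptive submodular
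maximization in linear time. \emph{Theoretical Computer Science} \textbf{850} 249--261.
Numbering as in arXiv:2008.05004.

\bibitem[Tang(2023)]{tang2023}
Tang, S. 2023. Data summarization beyond monotonicity: Non-monotone two-stage
submodular maximization. \emph{International Conference on Combinatorial Optimization
and Applications (COCOA 2023)}. arXiv:2309.05183.

\end{thebibliography}
\end{document}
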